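# Where the KMB bound can be attained: superefficiency sets in one-parameter quantum estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large deviation quantum estimation, the symmetric logarithmic derivative (SLD) Fisher information bounds strongly consistent estimators. The larger Kubo–Mori–Bogoljubov (KMB) Fisher information is known to be attainable at one prescribed point. We determine how far this superefficiency can be extended, for regular one-parameter families of positive definite states in finite dimension, with exponents defined by lower limits. The SLD bound can be exceeded only on a countable set, and the KMB bound can be attained on every countable set. For an estimator that meets the SLD bound everywhere, the KMB bound is attainable on a given set of noncommutative points if and only if that set is a countable $G_\delta$. These statements follow from a characterization of all attainable exponent functions above the SLD bound. We also construct a strongly consistent estimator that attains the SLD bound at all points, which Hayashi left open.

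## 1. Introduction

Let $\{\rho_\theta\}$ be a one-parameter family of positive definite states. In an eigenbasis of $\rho_\theta$, with eigenvalues $p_i$, the SLD and KMB Fisher informations are
$$
J_\theta=\sum_{i,j}\frac{2}{p_i+p_j}\,|(\dot\rho_\theta)_{ij}|^2,\qquad
\tilde J_\theta=\sum_{i,j}\frac{\log p_i-\log p_j}{p_i-p_j}\,|(\dot\rho_\theta)_{ij}|^2 ,
$$
where the last quotient means $1/p_i$ when $p_i=p_j$. We have $J_\theta\le\tilde J_\theta$, with equality exactly when $\rho_\theta$ commutes with $\dot\rho_\theta$.

Following Nagaoka [1], Hayashi [2] compared these quantities within Bahadur's theory [3] of exponentially small error probabilities. In a regular classical family, no consistent estimator exceeds Bahadur's bound at any point. In a quantum family, $J_\theta/2$ is the bound for strongly consistent estimators, but a weakly consistent estimator can reach $\tilde J_\theta/2$ at one point chosen in advance. Thus superefficiency in this sense is a purely quantum phenomenon.

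This raises two questions. On how large a set can one estimator be superefficient? Must it then perform badly elsewhere? It is asserted in [2, section 3], without proof, that the KMB bound cannot be attained at all points. Even the existence of a strongly consistent estimator attaining the SLD bound at all points is left open in [2, section 7.2].

Related work concerns other criteria or other classes of estimators. For asymptotic risk, Le Cam [4] showed that classical superefficiency is confined to null sets, and Fujiwara and Yamagata [5] study efficiency and superefficiency in the quantum case. For large deviations, Keyl [6] found the rate function of a covariant estimator of the whole state. Grootveld, Maloney, Pollack and Wu [7] proved its optimality among covariant protocols. The questions above concern estimators that are allowed to favor particular parameter values, so no covariance can be imposed.

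In this paper we answer both questions by a necessary and sufficient condition, for the finite-dimensional families specified in section 2. The main difficulty is attainability. A preliminary estimate from $o(n)$ systems is not exponentially reliable, while one that consumes $\delta n$ systems loses the factor $1-\delta$. We therefore measure the same systems repeatedly and weakly.

The idea of estimating an i.i.d. state with little disturbance is found in Hayashi and Matsumoto [8] and in Bennett, Harrow and Lloyd [9]; see also [10]. There the disturbance is evaluated by fidelity or trace distance, and the resulting bounds do not control exponentially small probabilities. We show that a pointer with wave function proportional to $\exp(-n\xi^4/w^2)$ gives an exponentially reliable reading and preserves, to first order, every small error exponent of every later measurement.

Section 2 reviews the known bounds and section 3 states the results. Section 4 proves necessity, and sections 5 and 6 prove attainability. Section 7 treats exponents defined by upper limits. The longer evaluations are given in the appendixes.

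## 2. Review of the known bounds

The following is assumed throughout.

**[Assumption 1]:** The Hilbert space $\mathcal H$ has finite dimension $d$, and $\Theta$ is a compact interval of positive length. The map $\theta\mapsto\rho_\theta$ is $C^1$ and one-to-one, with $\rho_\theta>0$ and $\dot\rho_\theta\ne0$.

The SLD $L_\theta$, defined by $\dot\rho_\theta=(L_\theta\rho_\theta+\rho_\theta L_\theta)/2$, is then continuous in $\theta$. So are the positive functions $J$ and $\tilde J$. Put
$$
D(x\|s)=\operatorname{Tr}\rho_x(\log\rho_x-\log\rho_s),\qquad
\Phi(x,s)=-2\log\operatorname{Tr}|\sqrt{\rho_x}\sqrt{\rho_s}| .
$$
As $|x-s|\to0$, we have (see [2])
$$
D(x\|s)=\big(\tilde J_s/2+o(1)\big)(x-s)^2,\qquad
\Phi(x,s)=\big(J_s/4+o(1)\big)(x-s)^2. \tag{1}
$$
These expansions are uniform in $s$, because both quantities are smooth functions of a pair of positive definite states.

An *estimator* is a sequence $\vec M=\{M^n\}$ of real-valued POVMs on $\mathcal H^{\otimes n}$. Its outcome is denoted by $\hat\theta$, and $\mathrm P_\theta$ denotes probability when the initial state is $\rho_\theta^{\otimes n}$. As in [2], define
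$$
\underline\beta(\theta,\epsilon)=\liminf_{n\to\infty}\frac{-1}{n}\log \mathrm P_\theta\{|\hat\theta-\theta|>\epsilon\},\qquad
\underline\alpha(\theta)=\liminf_{\epsilon\to0}\frac{\underline\beta(\theta,\epsilon)}{\epsilon^2}.
$$
The quantities $\beta$ and $\alpha$ are defined with upper limits in both places. The estimator is *weakly consistent* if $\hat\theta\to\theta$ in probability for every $\theta$. It is *strongly consistent* if $\underline\beta(\theta,\epsilon)/\epsilon^2$ converges uniformly to a continuous function as $\epsilon\to0$.

The following results are found in [2], under the regularity conditions stated there.

* Weak consistency implies $\alpha\le\tilde J/2$ (Theorem 2, due to Nagaoka).
* Strong consistency implies $\underline\alpha\le J/2$ (Theorem 6).
* A weakly consistent estimator attains $\tilde J/2$ at one prescribed point (Theorem 13). No exponent is obtained at the other points.
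* The value $J/2$ is attained at one prescribed point (Lemma 10). For each $0<\delta<1$, the value $(1-\delta)J/2$ is attained at all points, with a weakened form of strong consistency (Theorem 11).

We call an estimator *efficient* at $\theta$ if $\underline\alpha(\theta)\ge J_\theta/2$, and *superefficient* at $\theta$ if the inequality is strict. An everywhere efficient estimator is weakly consistent.

## 3. Outline of main results

Countable sets may be finite or empty. A subset of $E$ is a *$G_\delta$ in $E$* if it is the intersection of $E$ with countably many open sets. Every subset of a countable $G_\delta$ in $E$ is again one, since it is obtained by deleting countably many points.

**Theorem 1.** *Under Assumption 1, let $E\subset\Theta$ be arbitrary and let $a:E\to\mathbb R$ satisfy $a\ge J/2$. The following are equivalent.*

*(i) Some weakly consistent estimator satisfies $\underline\alpha\ge a$ on $E$.*

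*(ii) We have $a\le\tilde J/2$ on $E$, and for each integer $l\ge1$ the set*
$$
S_l=\{\theta\in E\mid a(\theta)\ge J_\theta/2+1/l\}
$$
*is a countable $G_\delta$ in $E$.*

*When these conditions hold, the estimator can be chosen so that $\inf_{\theta\in\Theta}\underline\beta(\theta,\epsilon)>0$ for every $\epsilon>0$.*

The same construction settles the problem left open in [2, section 7.2].

**Theorem 2.** *Under Assumption 1, there is an estimator for which $\underline\beta(\theta,\epsilon)/\epsilon^2\to J_\theta/2$ uniformly on $\Theta$ as $\epsilon\to0$.*

Let $N=\{\theta\mid\tilde J_\theta>J_\theta\}$ be the set of noncommutative points. It is open in $\Theta$.

**Corollary 3.** *Under Assumption 1, the following hold.*

*(a) Any estimator is superefficient at only countably many points.*

*(b) For every countable $S\subset\Theta$, some weakly consistent estimator has $\underline\alpha=\tilde J/2$ on $S$ and is efficient outside a set of Hausdorff dimension zero.*

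*(c) Let $S\subset N$. An everywhere efficient estimator with $\underline\alpha=\tilde J/2$ on $S$ exists if and only if $S$ is a countable $G_\delta$.*

*(d) For every countable $S\subset N$, some everywhere efficient estimator is superefficient on $S$.*

*(e) If $N\neq\emptyset$, every everywhere efficient estimator can be improved: another estimator has an exponent $\underline\alpha$ that is nowhere smaller and somewhere larger.*

By a classical theorem, the countable $G_\delta$ subsets of the line are the *scattered* sets, those in which every nonempty subset has an isolated point [11].

**Example.** Take the spin 1/2 family of [2],
$$
\rho_\theta=\tfrac12(I+r\cos\theta\,\sigma_z+r\sin\theta\,\sigma_x),\qquad \theta\in[0,1],\quad 0<r<1 .
$$
Here $J=r^2<\tilde J=\frac r2\log\frac{1+r}{1-r}$. An everywhere efficient estimator can attain the KMB bound at the midpoints of all gaps of the Cantor set, but not at all of their endpoints. It can be superefficient at all rational points, but not by a fixed positive margin.

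*Proof of Corollary 3.* Part (a) is shown in section 4. For (b), choose a $G_\delta$ set $G\supset S$ of Hausdorff dimension zero. Apply Theorem 1 to $E=S\cup(\Theta\setminus G)$, with $a=\tilde J/2$ on $S$ and $a=J/2$ elsewhere.

For (c), use the same $a$ with $E=\Theta$. If $S$ is a countable $G_\delta$, so is every $S_l$. Conversely, if every $S_l$ is a countable $G_\delta$, then $S=\bigcup_lS_l$ is countable and
$$
N\setminus S=\bigcup_l\big(\{\tilde J-J\ge2/l\}\setminus S_l\big)
$$
is an $F_\sigma$. Hence $S$ is a $G_\delta$.

For (d), take $a=J/2+(\tilde J-J)/(2i)$ at the $i$-th point of $S$ and $a=J/2$ elsewhere. Every $S_l$ is then finite. For (e), the given exponent satisfies (ii) with $E=\Theta$, and by (a) it equals $J/2$ at some point of $N$. Raising its value there to $\tilde J/2$ preserves (ii). ∎

## 4. The bound on the set of superefficient points

The next lemma is obtained by the argument of [2, Lemma 4]. We include the proof because we also need it along subsequences.

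**Lemma 4.** *Let $\delta=|\theta-\theta'|>0$ and $b,b'>0$. Suppose that $\underline\beta(\theta,t)\ge bt^2$ and $\underline\beta(\theta',t)\ge b't^2$ for $0<t\le\delta$. Then*
$$
\frac{bb'}{b+b'}\,\delta^2\le\Phi(\theta,\theta'). \tag{2}
$$
*If also $b=b'$ and $\beta(\theta,\epsilon)\ge b(\delta-\epsilon)^2$ for some $0<\epsilon<\delta/2$, then*
$$
b\big(\epsilon^2+(\delta-\epsilon)^2\big)\le\Phi(\theta,\theta'). \tag{3}
$$

*Proof.* Divide the segment from $\theta$ to $\theta'$ into $q$ equal parts, and extend the outer two to half-lines. Fidelity is multiplicative and does not decrease under measurement, so
$$
e^{-n\Phi/2}\le\sum_{i=0}^{q-1}
\mathrm P_\theta\Big\{|\hat\theta-\theta|\ge\tfrac{i\delta}q\Big\}^{1/2}\,
\mathrm P_{\theta'}\Big\{|\hat\theta-\theta'|\ge\tfrac{(q-1-i)\delta}q\Big\}^{1/2}.
$$
Letting $n\to\infty$ and then $q\to\infty$ gives
$$
\Phi\ge\inf_{0\le t\le\delta}\{f(t)+b'(\delta-t)^2\}
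$$
with $f(t)=bt^2$. This is (2). For (3), restrict $n$ to a subsequence realizing the upper limit $\beta(\theta,\epsilon)$. Then $f(t)$ can be raised to $b\max\{t,\delta-\epsilon\}^2$ for $t>\epsilon$, and the infimum is the left side of (3). ∎

*Proof of Theorem 1, (i) ⇒ (ii).* The inequality $a\le\tilde J/2$ is Nagaoka's bound. For $\eta>0$ and an integer $m\ge1$, put
$$
Z_{\eta,m}=\{x\in\Theta\mid \underline\beta(x,t)\ge(J_x/2-\eta)t^2\ \text{ for } 0<t\le1/m\}. \tag{4}
$$
For fixed $\eta$, these sets cover all efficient points.

Fix $l$. Choose $\eta$ so small that, for every $\theta$, the numbers $b=J_\theta/2+1/(2l)$ and $b'=J_\theta/2-2\eta$ are positive and satisfy $bb'/(b+b')>J_\theta/4$.

No point $\theta\in S_l$ is an accumulation point of $Z_{\eta,m}$. Otherwise (2) would hold with these $b,b'$ for points $\theta'$ arbitrarily close to $\theta$, contradicting (1).

Hence $S_l\cap Z_{\eta,m}$ consists of isolated points and is countable. Taking the union over $m$ shows that $S_l$ is countable. Moreover, the closed sets $\overline{Z_{\eta,m}\setminus S_l}$ are disjoint from $S_l$ and cover $E\setminus S_l$. Thus $S_l$ is a $G_\delta$ in $E$. ∎

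Countability used neither consistency nor finiteness of $\underline\alpha$. The same argument applied to $\{\underline\alpha\ge J/2+1/l\}$ proves Corollary 3(a).

## 5. Measurements that preserve small exponents

The *exponent* $\mathrm e$ of a sequence of events with probabilities $P_n$ is $\liminf(-\frac1n\log P_n)$. We write $\mathrm e_\theta$ when the initial state is $\rho_\theta^{\otimes n}$. For a sequence of tests $0\le T_n\le I$, the number $\mathrm e_\theta(T)$ is defined by $P_n=\operatorname{Tr}\rho_\theta^{\otimes n}T_n$. The exponent of a finite union of events is the least of their exponents.

**Definition 5.** A sequence $\Lambda$ of channels on $\mathcal H^{\otimes n}$ is *soft* if, for each $\gamma\in(0,1)$, there is $r>0$ such that
$$
\mathrm e_\theta(\Lambda^*T)\ge\gamma\min\{\mathrm e_\theta(T),r\}\quad\text{for all }\theta\in\Theta\text{ and all }T. \tag{5}
$$

Channels that fix every $\rho_\theta^{\otimes n}$ are soft. A composition of two soft sequences is soft, as one sees by applying (5) twice with $\sqrt\gamma$. The *channel of a measurement* means its state change averaged over the outcomes.

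### 5.1. Pointer measurement

Let $X$ be self-adjoint on $\mathcal H$, let $B\subset\{1,\dots,n\}$, and put $X_B=\frac1n\sum_{i\in B}X_i$. For $w>0$, let
$$
\psi_n(\xi)=c_n\exp(-n\xi^4/w^2)
$$
be normalized in $L^2(\mathbb R)$. The *pointer measurement of $X$ on $B$ with width $w$* has Kraus operators $\psi_n(u-X_B)$, where $u\in\mathbb R$ is the reading. The set $B$ may depend on $n$, but $X$ and $w$ do not.

**Lemma 6.** *The reading is distributed as $X_B+\xi$, with independent noise $\xi$. The channel is conjugation by $\bigotimes_{i\in B}e^{\mathrm ipX_i}$, averaged over a real random variable $p$. For $t>0$,*
$$
\mathrm e\{|\xi|>t\}=2t^4/w^2,\qquad \mathrm e\{|p|>t\}\ge\tfrac13w^{2/3}t^{4/3}. \tag{6}
$$
*This channel is soft.*

The proof is in Appendix A. Softness rests on the fact that the power $4/3$ is less than $2$.

### 5.2. Divergence measurement

We use Hayashi's universal state $\omega_m$ [12], the uniform mixture of the normalized projections onto the Schur–Weyl isotypic components of $\mathcal H^{\otimes m}$. For every state $\rho$ it satisfies
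$$
[\omega_m,\rho^{\otimes m}]=0,\qquad \rho^{\otimes m}\le(m+1)^{d^2}\omega_m. \tag{7}
$$
For $s\in\Theta$ and a group $A$ of $m\le n$ systems, define on $A$ the observable
$$
\Delta=\tfrac1n\big(\log\omega_m-\log\rho_s^{\otimes m}\big).
$$
The *divergence measurement for $s$ with width $w$* first measures $\omega_m$ projectively. It then performs the pointer measurement of $-\log\rho_s$ on $A$ with width $w$. The two observables commute, so combining the results gives a reading distributed as $\Delta+\xi$. This is a weak version of the representation-theoretic measurement used in [2, Theorem 13].

We write $x_+=\max\{x,0\}$, and $\mathsf E$ for expectation.

**Lemma 7.** *The channel of this measurement is soft, fixes $\rho_s^{\otimes m}$, and preserves the distribution of $\Delta$ in any state. There is $K\ge1$, depending only on the family, such that for real $x$ and $0\le\tau\le1$,*
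$$
\mathrm P_s\{\Delta\ge x\}\le e^{-nx},\qquad
\mathsf E_\theta\,e^{-\tau n\Delta}\le(m+1)^{d^2}e^{m(-\tau+K\tau^2)D(\theta\|s)}. \tag{8}
$$
*If $m=\lfloor\mu n\rfloor$ with $0\le\mu\le1$, the variable $H=\big(\sqrt{\mu D(\theta\|s)}-\sqrt{\Delta_+}\big)_+$ satisfies*
$$
\mathrm e_\theta\{H>h\}\ge h^2/(4K)\qquad(h>0). \tag{9}
$$

The proof is in Appendix B.

## 6. Attainability

Assume condition (ii) of Theorem 1, and put $S=\bigcup_lS_l\subset N$. Define
$$
\lambda=\frac{2a-J}{\tilde J-J}\ \text{ on }S,\qquad \lambda=0\ \text{ on }\Theta\setminus S .
$$
Then $0\le\lambda\le1$, and $2a=(1-\lambda)J+\lambda\tilde J$ on $E$.

The estimator will produce a nested sequence of intervals and favor one point in each. The topological condition enters only through the following lemma, proved in Appendix C.

**Lemma 8.** *One can assign a point $s(I)\in I$ to each closed interval $I\subset\Theta$ of positive length so that:*

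* *for $\theta\in S$, we have $s(I)=\theta$ for all sufficiently short $I\ni\theta$;*
* *for $\theta\in E\setminus S$, we have $\lambda(s(I))\to0$ as $|I|\to0$ with $\theta\in I$.*

**[Construction of $\vec M$]:** We use radii $R_0>R_1>\cdots>0$, independent of $n$ and specified below. Put $X_s=L_s/J_s$. For real $x$, let
$$
[x]_R=[(i-1)R,(i+2)R],\qquad i=\lfloor x/R\rfloor .
$$
This interval contains $[x-R,x+R]$. Each step acts on the state left by the preceding steps.

*Step 1.* Perform successive pointer measurements, with width 1 and on all systems, of the elements of a basis of the self-adjoint operators on $\mathcal H$. Let $z_1$ be the least parameter whose vector of expectations is nearest to the readings. Put $I_0=I_1=\Theta\cap[z_1]_{R_1}$.

*Step $j\ge2$.* Put $s_j=s(I_{j-2})$ and $\lambda_j=\lambda(s_j)$, with the conventions $s_1=s_2$ and $\lambda_1=\lambda_2$. Write $s=s_j$ and define
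$$
\mu_j=\min\Big\{\lambda_j,1-\frac1j\Big\},\qquad
\nu_j=\max\Big\{1-\max(\lambda_{j-1},\lambda_j),\frac1{j+1}\Big\},\qquad
w_j=\frac{R_j}{j^7}.
$$
Let $A_j$ be the first $\lfloor\mu_jn\rfloor$ systems and $B_j$ the last $\lfloor\nu_jn\rfloor$ systems. These groups are disjoint.

1. On $B_j$, perform the pointer measurement of $X_s$ with width $w_j$, obtaining $u$. Let $y\in I_{j-2}$ minimize $|\nu_j\operatorname{Tr}\rho_yX_s-u|$.
2. On $A_j$, perform the divergence measurement for $s$ with width $w_j^3$, obtaining $v$.
3. If $s_j\ne s_{j-1}$, put $z_j=y$. Otherwise let $z_j$ be the point of $[s-\ell,s+\ell]$ nearest to $y$, where $\ell\ge0$ is given by
$$
\ell^2=\frac{g\,(y-s)^2+v_+}{g+\tilde g},\qquad g=\frac{\nu_jJ_s}2,\qquad
\tilde g=\Big(1-\frac1j\Big)\frac{\mu_j\tilde J_s}2. \tag{10}
$$
4. Let $x$ be the point of $I_{j-1}$ nearest to $z_j$, and put $I_j=I_{j-1}\cap[x]_{R_j}$.

The POVM $M^n$ performs steps $1,\dots,n$ and outputs the midpoint of $I_n$.

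The intervals have positive length, and $|I_j|\le3R_j$. For each $j$, the history $(I_1,\dots,I_j)$ ranges over a finite set independent of $n$. We choose the radii successively, so small that the following hold.

**(R1)** $R_0\le1$, and $(k+1)R_k\le R_{k-1}$ for $k\ge1$.

**(R2)** For $x,s\in\Theta$ with $|x-s|\le3R_k$,
$$
\operatorname{Tr}\dot\rho_xX_s\ge\frac{k+1}{k+2},\qquad
D(x\|s)\ge\frac{k+1}{k+2}\,\frac{\tilde J_s}2(x-s)^2,\qquad
\|[X_x,X_s]\|\le(k+3)^{-9}.
$$

**(R3)** For $k\ge2$ and every history, the composition of the channels of steps $1,\dots,k-1$ satisfies (5) with $\gamma=1-1/k$ and $r=(k+1)^3R_k^2$.

Condition (R2) can be met by (1), uniform continuity and $\operatorname{Tr}\dot\rho_sX_s=1$. Condition (R3) can be met because it concerns finitely many soft sequences, all determined before $R_k$ is chosen. ∎

In step $j$, the estimate $y$ is pulled toward $s$ unless the reading $v$ confirms its distance from $s$. Condition (R3) makes the disturbance from steps up to $j-2$ negligible at the scales relevant to step $j$. The disturbance from step $j-1$ is not negligible, but the choice of groups and (R2) prevent it from affecting the estimate to first order.

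For the true value $\theta$, define the events
$$
F_1(t)=\{|z_1-\theta|>t\},\qquad F_j(t)=\{\theta\in I_{j-2},\ |z_j-\theta|>t\}\quad(j\ge2).
$$

**Lemma 9.** *(a) For each $j$, we have $\inf_{\theta\in\Theta}\mathrm e_\theta(F_j(R_j))>0$.*

*(b) For $\theta\in E$ and $\gamma\in(0,1)$, there is $j_0$ such that*
$$
\mathrm e_\theta(F_j(t))\ge\gamma\,a(\theta)\,t^2\qquad\text{for }j\ge j_0,\quad R_j\le t\le jR_{j-1}.
$$
*If $S=\emptyset$, then $j_0$ can be chosen independently of $\theta$.*

The proof is in Appendix D.

*Proof of Theorem 1, (ii) ⇒ (i).* The point $x$ in step $j$ satisfies $|x-\theta|\le\max\{|z_j-\theta|,\operatorname{dist}(\theta,I_{j-1})\}$. The distance from $\theta$ to the intersection of two overlapping intervals is the larger of its distances to them. Hence
$$
\operatorname{dist}(\theta,I_j)\le\max\{\operatorname{dist}(\theta,I_{j-1}),\ |z_j-\theta|-R_j\}. \tag{11}
$$
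Also $\hat\theta\in I_k$ whenever $n\ge k$.

If none of $F_1(R_1),\dots,F_k(R_k)$ occurs, then $\theta\in I_k$ by (11), and $|\hat\theta-\theta|\le3R_k$. Lemma 9(a) therefore gives $\inf_\theta\underline\beta(\theta,\epsilon)>0$ for every $\epsilon>0$. In particular, $\vec M$ is weakly consistent.

For small $\epsilon$, choose $k\ge4$ with $kR_k<\epsilon\le(k-1)R_{k-1}$, and put
$$
\epsilon'=\epsilon-3R_k\ge(1-3/k)\epsilon,\qquad t_j=\max\{\epsilon',R_j\}.
$$
By (R1), $t_j=R_j$ for $j\le k-2$, and $R_j\le t_j\le jR_{j-1}$ for $2\le j\le k$.

Suppose that none of $F_1(t_1),\dots,F_k(t_k)$ occurs. Then $\theta\in I_{k-2}$, and two more applications of (11) give $\operatorname{dist}(\theta,I_k)\le\epsilon'$. Thus $|\hat\theta-\theta|\le\epsilon$. For $\theta\in E$, Lemma 9 now yields
$$
\underline\beta(\theta,\epsilon)\ge\min\{c_0,\ \gamma\,a(\theta)(1-3/k)^2\epsilon^2\}, \tag{12}
$$
where $c_0>0$ comes from the steps $j<j_0$ and is independent of $\epsilon$. Let $\epsilon\to0$ and then $\gamma\to1$. ∎

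*Proof of Theorem 2.* Take $E=\Theta$ and $a=J/2$. Then $S=\emptyset$, so (12) gives the required lower bound uniformly.

For the upper bound, fix $c>1$ and choose $\gamma<1$ with $2\gamma(1+c^2)>(1+c)^2$. For small $\epsilon$, every $\theta$ has a point $\theta'\in\Theta$ at distance $\delta=(1+c)\epsilon$. The uniform lower bound gives the first hypotheses of Lemma 4 with $b=b'=\gamma J_\theta/2$. By (1), inequality (3) is false for all sufficiently small $\epsilon$, uniformly in $\theta$. Therefore
$$
\underline\beta(\theta,\epsilon)\le\beta(\theta,\epsilon)<bc^2\epsilon^2\le c^2J_\theta\epsilon^2/2 .
$$
Since $c>1$ is arbitrary, the theorem follows. ∎

## 7. Difference between upper and lower limits

Corollary 3(a) confirms, for $\underline\alpha$ and $N\ne\emptyset$, the assertion of [2] that the KMB bound cannot be attained everywhere. For $\alpha$, which is also used in [2], that assertion fails. It is restored almost everywhere on the set of efficient points.

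**Theorem 10.** *Under Assumption 1:*

*(a) Some weakly consistent estimator has $\alpha(\theta)=\tilde J_\theta/2$ for every $\theta\in\Theta$.*

*(b) Any estimator has $\alpha=\underline\alpha=J/2$ at Lebesgue almost every point at which it is efficient.*

*Proof.* (a) We use the scheme of [2, Theorem 13] with a moving target. Let $(s_n)$ be a sequence in $\Theta$ that accumulates at every point. Tomography on $\lceil\sqrt n\rceil$ systems gives $\check\theta\in\Theta$ with $\|\rho_{\check\theta}-\rho_\theta\|=O(n^{-1/4})$ in probability. On the other systems, measure projectively the observable $\Delta$ belonging to $s_n$. Output $\check\theta$ if $\Delta\ge D(\check\theta\|s_n)-n^{-1/5}$, and output $s_n$ otherwise.

Markov's inequality and (8) with $\tau=n^{-1/2}$ give
$$
\mathrm P_\theta\{\Delta<D(\theta\|s_n)-n^{-1/5}/2\}\to0 .
$$
Also $D(\check\theta\|s_n)-D(\theta\|s_n)=O(n^{-1/4})$ in probability. Thus the output is $\check\theta$ with probability tending to one, and the estimator is weakly consistent.

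Along a subsequence with $s_n\to\theta$, we have $\rho_\theta^{\otimes n}\le e^{o(n)}\rho_{s_n}^{\otimes n}$, and the output $s_n$ is eventually within $\epsilon$ of $\theta$. The first inequality in (8) then gives
$$
\beta(\theta,\epsilon)\ge\inf\{D(x\|\theta)\mid x\in\Theta,\ |x-\theta|>\epsilon\}.
$$
Now use (1) and Nagaoka's bound.

(b) For the sets (4) with rational $\eta$, discard the points of $\overline{Z_{\eta,m}}$ that are not Lebesgue density points of that closure. Altogether this removes a null set. Let $\theta$ be a remaining efficient point, and fix $c>1$. Choose $\eta$ so that $b=J_\theta/2-2\eta$ satisfies $b(1+c^2)>J_\theta(1+c)^2/4$. Then choose $m$ with $\theta\in Z_{\eta,m}$.

As $\epsilon\to0$, there are points $\theta'\in Z_{\eta,m}$ at distance $(1+c+o(1))\epsilon$ from $\theta$. For small $\epsilon$ they satisfy the first hypotheses of Lemma 4 with $b'=b$, while (3) is false. Hence $\alpha(\theta)\le c^2J_\theta/2$. Let $c\to1$. ∎

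## Conclusions

Under Assumption 1, we have determined which exponents above the SLD bound a single weakly consistent estimator can guarantee. The one-point attainability of the KMB bound extends to all countable sets, and to no uncountable set of noncommutative points. If the SLD bound must be met everywhere, it extends exactly to the scattered sets of noncommutative points.

Theorem 1 does not determine the best exponents at points where the estimator is allowed to be inefficient. The construction gives no useful rate of convergence in $\epsilon$. The proof of softness uses positive definiteness and finite dimension, so pure-state and Gaussian families are not covered.

## Appendix A. Proof of Lemma 6

The noise $\xi$ has density $\psi_n^2$, and $c_n$ is a constant times $n^{1/8}$. This gives the first relation in (6).

The channel multiplies the matrix block between eigenvalues $x,x'$ of $X_B$ by $\int\psi_n(u-x)\psi_n(u-x')\,du$. By Plancherel's theorem, this equals $\mathsf E\,e^{\mathrm inp(x-x')}$, where $p$ has the even density
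$$
\frac n{2\pi}\Big|\int\psi_n(\xi)e^{\mathrm inp\xi}\,d\xi\Big|^2 .
$$
This proves the random unitary representation. For $p>0$, shift the contour to $\mathbb R+\mathrm iy$ with $y>0$. Since $\operatorname{Re}(\xi+\mathrm iy)^4\ge\xi^4/2-17y^4$, the integral has modulus at most a constant times
$$
\exp\{-n(py-17y^4/w^2)\}.
$$
Take $y=(w^2t)^{1/3}/4$ and integrate the density over $p>t$. The resulting exponent is at least $\frac{47}{128}w^{2/3}t^{4/3}$, which proves (6).

For softness, fix $\gamma<1$ and choose $q>1$ with $1-1/q>\gamma$. The sandwiched Rényi quantity
$$
Q_q(\sigma\|\rho)=\operatorname{Tr}\big(\rho^{\frac{1-q}{2q}}\sigma\rho^{\frac{1-q}{2q}}\big)^q
$$
is multiplicative and does not increase under channels [13, 14]. In particular, $Q_q\ge1$, and for any test $T$,
$$
\operatorname{Tr}\sigma T\le(\operatorname{Tr}\rho T)^{1-1/q}\,Q_q(\sigma\|\rho)^{1/q}.
$$
The function $p\mapsto\log Q_q(e^{\mathrm ipX}\rho_\theta e^{-\mathrm ipX}\|\rho_\theta)$ is smooth and nonnegative, and it vanishes at $0$. By compactness it is at most $Cp^2$ for $|p|\le1$, with $C$ independent of $\theta$.

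Let $0<h\le\min\{\mathrm e_\theta(T),1\}$. Splitting the average over $p$ at $|p|=h^{2/3}$, we find for the channel $\Lambda$ that
$$
\mathrm e_\theta(\Lambda^*T)\ge\min\big\{(1-1/q)h-Ch^{4/3},\ \tfrac13w^{2/3}h^{8/9}\big\}.
$$
The right side is at least $\gamma h$ for $h\le r$, where $r\in(0,1]$ is independent of $\theta$ and $T$. This proves (5). ∎

## Appendix B. Proof of Lemma 7

By (7), the projective measurement of $\omega_m$ fixes every $\rho_\theta^{\otimes n}$. Softness therefore follows from Lemma 6. All Kraus operators commute with $\rho_s^{\otimes m}$ and with $\Delta$, which gives both invariance statements.

Since $\mathsf E_s\,e^{n\Delta}=\operatorname{Tr}\omega_m=1$, Markov's inequality gives the first part of (8). By (7),
$$
\mathsf E_\theta\,e^{-\tau n\Delta}
=\operatorname{Tr}\rho_\theta^{\otimes m}\omega_m^{-\tau}(\rho_s^\tau)^{\otimes m}
\le(m+1)^{d^2}e^{m\phi(\tau)},\qquad
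\phi(\tau)=\log\operatorname{Tr}\rho_\theta^{1-\tau}\rho_s^\tau .
$$
Here $\phi(0)=0$ and $\phi'(0)=-D$, where $D=D(\theta\|s)$. The second derivative $\phi''$ is a nonnegative smooth function of $\tau$ and of the two states, and it vanishes when the states coincide. By compactness it is at most $C\|\rho_\theta-\rho_s\|_1^2$ for $0\le\tau\le1$. Pinsker's inequality then gives $\phi(\tau)\le(-\tau+K\tau^2)D$, proving (8).

The event in (9) is empty unless $h<\sqrt{\mu D}$. In that case put $x=h/\sqrt{\mu D}$. The event implies $\Delta\le(1-x)\mu D$. Markov's inequality with $\tau=x/(2K)$ gives an exponent of at least $\mu Dx^2/(4K)=h^2/(4K)$. ∎

## Appendix C. Proof of Lemma 8

Enumerate $S=\{\theta_1,\theta_2,\dots\}$. Write $S_l=E\cap\bigcap_iG_{l,i}$, with open sets $G_{l,i}$ decreasing in $i$. The set
$$
U_i=N\cap\bigcap\{G_{l,i}\mid l\le i,\ \theta_i\in S_l\}
$$
is a neighborhood of $\theta_i$ in $\Theta$. Let $s(I)$ be the point $\theta_i$ of least index such that $\theta_i\in I\subset U_i$. If there is none, choose any point of $I\setminus S$.

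A sufficiently short interval containing $\theta_i$ lies in $U_i$ and omits $\theta_1,\dots,\theta_{i-1}$. This proves the first claim.

Suppose that the second claim fails at $\theta\in E\setminus S$. Then there are $\eta>0$ and a sequence of indices $i$ along which
$$
\theta_i\to\theta,\qquad \theta\in U_i,\qquad \lambda(\theta_i)\ge\eta .
$$
These indices tend to infinity, because $\theta\notin S$. Since $\theta\in U_i\subset N$, the numbers
$$
a(\theta_i)-J_{\theta_i}/2=\lambda(\theta_i)(\tilde J_{\theta_i}-J_{\theta_i})/2
$$
are eventually at least $1/l$ for a fixed $l$. Hence $\theta\in G_{l,i}$ for arbitrarily large $i$. This gives $\theta\in S_l$, a contradiction. ∎

## Appendix D. Proof of Lemma 9

Below, $C$ denotes constants depending only on the family.

**Two deterministic inequalities.** Consider step $j\ge2$, with $\theta\in I_{j-2}$. Write $X=X_s$, $u=X_{B_j}+\xi$ and $v=\Delta+\xi'$. By (R2), the function $x\mapsto\operatorname{Tr}\rho_xX$ has slope at least $1-1/j$ on $I_{j-2}$. Thus
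$$
|y-\theta|\le\min\Big\{\frac{j}{j-1}\,\frac{|u-\nu_j\operatorname{Tr}\rho_\theta X|}{\nu_j},\ 3R_{j-2}\Big\}. \tag{13}
$$
With $H$ as in Lemma 7 for $\mu=\mu_j$, we also have
$$
|z_j-y|\le C\sqrt{\mu_j}\,\big(|y-\theta|+H+\sqrt{|\xi'|}\big). \tag{14}
$$
To prove (14), we may assume $s_j=s_{j-1}$ and $\ell<|y-s|$. Then $\mu_j+\nu_j\ge1/2$, so $g+\tilde g\ge J_s/8$. By (10),
$$
|z_j-y|\le\frac{(y-s)^2-\ell^2}{|y-s|}
=\frac{\tilde g\,(y-s)^2-v_+}{(g+\tilde g)|y-s|}
\le\frac{2\sqrt{\tilde g}}{g+\tilde g}\big(\sqrt{\tilde g}\,|y-s|-\sqrt{v_+}\big).
$$
Condition (R2) gives $\tilde g\,(\theta-s)^2\le\mu_jD(\theta\|s)$. Together with $\sqrt{v_+}\ge\sqrt{\Delta_+}-\sqrt{|\xi'|}$, this proves (14).

**Proof of (a).** Suppose first that a single pointer measurement of step 1 is applied to $\rho_\theta^{\otimes n}$. By Hoeffding's inequality and (6), any fixed positive deviation of its reading from the expectation has a positive exponent, uniformly in $\theta$. The preceding pointer channels are soft, so the same holds within step 1. The map from $\theta$ to its vector of expectations has a uniformly continuous inverse. This proves (a) for $j=1$.

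For $j\ge2$, fix one of the finitely many histories up to step $j-1$ with $\theta\in I_{j-2}$. The completely positive map of this history is dominated by the composition of the corresponding channels, which is soft. It therefore suffices to treat step $j$ applied directly to $\rho_\theta^{\otimes n}$. In that state, the claim follows from (13), (14), Hoeffding's inequality, (6) and (9).

**Reduction for (b).** Let $j\ge4$, and fix a history $(I_1,\dots,I_{j-2})$ with $\theta\in I_{j-2}$. It determines the measurements in steps $j-1$ and $j$. Given this history, $z_j$ depends only on the readings of step $j$. Let $T$ be the test for $|z_j-\theta|>t$, let $\Lambda$ be the channel of step $j-1$, and let $\Gamma$ be the composition of the earlier channels.

The probability that this history occurs and $|z_j-\theta|>t$ is at most $\operatorname{Tr}\rho_\theta^{\otimes n}\Gamma^*\Lambda^*T$. By (R3) and $t\le jR_{j-1}$, its exponent is at least
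$$
\Big(1-\frac1{j-1}\Big)\min\{\mathrm e_\theta(\Lambda^*T),\ jt^2\}.
$$
It remains to prove
$$
\mathrm e_\theta(\Lambda^*T)\ge(a(\theta)-o(1))\,t^2. \tag{15}
$$
Here and below, $o(1)$ refers to $j\to\infty$, uniformly over these histories and over $t\in[R_j,jR_{j-1}]$. For fixed $j$, the sample size $n$ is taken sufficiently large. All probabilities now refer to step $j$ applied to $\Lambda(\rho_\theta^{\otimes n})$.

**The SLD reading.** Represent the pointer channel on $B_{j-1}$ by its random variable $p$. By (6), $t\ge R_j$ and $w_{j-1}\ge t/j^8$, the inequalities
$$
|\xi|\le t/j^3,\qquad|\xi'|\le t^2/j^2,\qquad|p|\le j^6t \tag{16}
$$
all hold outside an event of exponent at least $jt^2$. We may discard that event.

Condition on a value of $p$ allowed by (16). The group $B_j$ is disjoint from $A_{j-1}$. Hence it is in a product state, each factor being $\rho_\theta$ or $U\rho_\theta U^*$, where $U=\exp(\mathrm ipX_{s_{j-1}})$. Both $s_{j-1}$ and $s_j$ lie in $I_{j-3}$, so (R2) gives
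$$
\|U^*XU-X\|\le|p|\,\|[X_{s_{j-1}},X_{s_j}]\|\le t/j^3 .
$$
The values of $X$ on the systems of $B_j$ are therefore independent and uniformly bounded, with means within $t/j^3$ of $\operatorname{Tr}\rho_\theta X$. Their variances are at most $1/J_\theta+o(1)$, since $s_j\to\theta$ and $\operatorname{Tr}\rho_\theta X_\theta^2=1/J_\theta$. Put
$$
Y=\min\big\{|X_{B_j}-\mathsf E(X_{B_j}\mid p)|/\nu_j,\ 3R_{j-2}\big\}.
$$
Bernstein's inequality, with $R_{j-2}\to0$, gives uniformly in $x\ge0$ and in the allowed $p$
$$
\mathrm P\{Y\ge x\mid p\}\le2\exp\{-n(1-o(1))\,\nu_jJ_\theta x^2/2\}. \tag{17}
$$
Since $1/\nu_j\le j+1$, relations (13) and (16) imply
$$
|y-\theta|\le(1+o(1))\,Y+o(1)\,t. \tag{18}
$$

**The case $\theta\in E\setminus S$.** Here $a(\theta)=J_\theta/2$. Lemma 8 gives $\lambda_{j-1},\lambda_j=o(1)$, so $\mu_j\to0$ and $\nu_j\to1$. If $s_j\ne s_{j-1}$, then $z_j=y$, and (15) follows from (17) and (18).

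Suppose that $s_j=s_{j-1}$. For large $j$ we have $A_j=A_{j-1}$, so the two steps measure the same observable $\Delta$. By Lemma 7, and because $B_{j-1}$ is disjoint from $A_{j-1}$, the channel $\Lambda$ does not change its distribution. By (9), $H\le2\sqrt{KJ_\theta}\,t$ outside an event of exponent at least $J_\theta t^2$. Outside the discarded events, (14) and (18) give
$$
|z_j-\theta|\le(1+o(1))\,Y+o(1)\,t .
$$
Again (17) proves (15). If $S=\emptyset$, then $\lambda\equiv0$ and all these estimates are uniform in $\theta$.

**The case $\theta\in S$.** For large $j$, Lemma 8 gives $s_{j-1}=s_j=\theta$. Hence
$$
\mu_j\to\lambda(\theta),\qquad\nu_j\to1-\lambda(\theta),\qquad g+\tilde g\to a(\theta).
$$
Moreover $\nu_{j-1}\le\max\{1-\lambda(\theta),1/j\}=1-\mu_j$, so $A_j$ is disjoint from $B_{j-1}$. The divergence channel of step $j-1$ fixes $\rho_\theta^{\otimes n}$. Given $p$, the systems of $A_j$ are thus still independent copies of $\rho_\theta$, and they are independent of $B_j$.

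By (8) and (17), the variables $\Delta_+$ and $gY^2$ are conditionally independent, and each exceeds $x$ with probability at most $2e^{-n(1-o(1))x}$. For fixed $\gamma'\in(0,1)$ and large $j$, it follows that
$$
\mathsf E\big(e^{n\gamma'(gY^2+\Delta_+)}\mid p\big)
$$
is bounded uniformly in $n$ and in the allowed $p$.

Finally, $|z_j-\theta|>t$ forces $\ell>t$. By (10), (16) and (18), this implies
$$
gY^2+\Delta_+\ge(a(\theta)-o(1))\,t^2 .
$$
Markov's inequality gives an exponent of at least $\gamma'(a(\theta)-o(1))t^2$. Since $\gamma'<1$ is arbitrary, (15) follows. ∎

## References

[1] H. Nagaoka, Two quantum analogues of the large deviation Cramér–Rao inequality, *Proc. 1994 IEEE Int. Symp. on Information Theory*, p. 118.

[2] M. Hayashi, Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation, *J. Phys. A* **35** (2002) 7689–7727; quant-ph/0202003.

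[3] R. R. Bahadur, *Some Limit Theorems in Statistics*, SIAM, 1971.

[4] L. Le Cam, On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, *Univ. California Publ. Statist.* **1** (1953) 277–330.

[5] A. Fujiwara and K. Yamagata, Efficiency of estimators for locally asymptotically normal quantum statistical models, arXiv:2209.00832.

[6] M. Keyl, Quantum state estimation and large deviations, *Rev. Math. Phys.* **18** (2006) 19–60; quant-ph/0412053.

[7] A. Grootveld, A. Maloney, J. Pollack and P. Wu, The optimal rate function in covariant quantum state tomography, arXiv:2606.16948.

[8] M. Hayashi and K. Matsumoto, Quantum universal variable-length source coding, *Phys. Rev. A* **66** (2002) 022311; quant-ph/0202001.

[9] C. H. Bennett, A. W. Harrow and S. Lloyd, Universal quantum data compression via gentle tomography, quant-ph/0403078.

[10] S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, *Proc. STOC 2019*, 322–333.

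[11] K. Kuratowski, *Topology*, vol. I, Academic Press, 1966.

[12] M. Hayashi, Universal coding for classical-quantum channel, *Commun. Math. Phys.* **289** (2009) 1087–1098.

[13] S. Beigi, Sandwiched Rényi divergence satisfies data processing inequality, *J. Math. Phys.* **54** (2013) 122202.

[14] R. L. Frank and E. H. Lieb, Monotonicity of a relative Rényi entropy, *J. Math. Phys.* **54** (2013) 122201.
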